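# Link-failure thresholds of the saddle-point dynamics for distributed linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies how much communication loss the Richert–Cortés dynamics for distributed linear programming tolerates. Agents hold the last value received over a failed link. Outages last at most $\tau$ and are separated by connected periods of length at least $T$. Consider all solvable programs whose constraint matrix has condition number at most $\chi$ and whose matrix of absolute values has norm at most $5$. For large $\chi$, we show that the worst-case threshold for convergence is $\tau+T\asymp\chi\tau^2e^{\Theta(\tau)}$. Below it, an eight-agent program with a unique primal-dual solution fails to converge. Above it, every trajectory converges exponentially, whatever the cost, right-hand side, and initial condition. Outages shorter than a constant times $1/\chi$ are harmless even if the network is never connected. Under the same norm bound, the longest outage tolerated without connected periods is $\Theta(1/m)$ for totally unimodular matrices with $m$ rows, and $2^{-\Theta(m)}$ for integer ones.

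## I. Introduction

In many networked linear programs, each agent owns one decision variable and talks only to the agents with which it shares a constraint. Richert and Cortés [1] designed a discontinuous saddle-point dynamics that solves any solvable program in this way. They proved that it survives link failures if each outage is followed by a long enough period of full connectivity [1, Proposition VI.2]. The length of this period is not explicit, and it depends on the program and the initial condition. They also observed failures in simulations on graphs that are connected only jointly over time [1, Remark VI.3], and left more general failures for future work. Here we ask how far their guarantee can be improved. We construct examples that limit any improvement, and we prove a convergence theorem that matches them.

*Literature review.* Guarantees for primal-dual methods with outdated information usually rely on structure that the dynamics of [1] lacks. The bounded-delay results in [2], [3] use strong convexity, and those in [4], [5] select the updated blocks at random. The event-triggered design in [6] regularizes the program quadratically and lets the agents choose when to transmit. The work [7] handles heterogeneous delays by adding a scattering transformation to the links. Error bounds give linear convergence of partially asynchronous gradient projection [8], where the cost serves as a descent function.

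On the negative side, [9] shows that disagreement on the multipliers can separate the agents' primal computations arbitrarily, and therefore requires a common multiplier. Loss of stability with growing network size is known for high-order consensus [10]. We know of no earlier matching upper and lower bounds on the outages tolerated by the dynamics of [1]. Our storage function combines Moreau envelopes with terms modeled on the Zames–Falb and Popov multipliers of absolute stability theory [11].

*Statement of contributions.* Let $\chi(A)$ be the condition number of the constraint matrix, defined in Section II, and consider matrices with $\|\,|A|\,\|\le5$ and $\chi(A)\le\chi$. Our first contribution is that every trajectory of every solvable program converges if

$$\tau+T\ \ge\ \text{const}\cdot\chi\,\tau^2e^{250\tau}.$$

The case $T=0$ covers arbitrary delays bounded by $\tau$. The main difficulty is that the usual error bound for linear programs deteriorates with the cost, the right-hand side, and the distance to the solution set. We replace it by a dissipation inequality whose constants involve only $A$.

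Our second contribution is a family of eight-agent programs for which, when $\chi$ exceeds an absolute constant, convergence fails if

$$\tau+T\ \le\ \text{const}\cdot\chi\,\tau^2e^{\tau}.$$

For $\tau\le1$ the two conditions match up to a constant factor. For long outages they also differ in the constant in the exponent. The exponential is already necessary for one fixed program and one fixed initial condition.

Our third contribution concerns large networks. Outages of length $O(1/m)$ can prevent convergence on a shortest path problem with $m$ constraints, and this order is optimal for totally unimodular matrices under our norm bound. With entries in $\{0,\pm1,2\}$, outages of length $O(2^{-m})$ on a single link suffice. All lower bounds are worst-case statements about the dynamics of [1], in the failure model used there.

*Organization.* Section II collects notation and known facts, and Section III describes the failure model. Section IV proves the sufficient condition and Section V constructs the matching examples. Section VI treats large networks and Section VII concludes. Three technical lemmas are in the Appendix.

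## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\operatorname{proj}_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. For a nonzero $A\in\mathbb R^{m\times n}$, $|A|$ is its entrywise absolute value and $A_B$ is the submatrix with columns in $B$. Define

$$\chi(A)=\max\{1/\sigma_{\min}(A_B)\ :\ B\neq\emptyset,\ A_B\text{ has independent columns}\}.$$

For full row rank, this is the largest norm of a basis inverse, the condition number studied in [12], [13]. The pseudoinverse satisfies $\|A_B^+\|\le\chi(A)$ for every $B$, since a least-norm solution is no longer than a basic one. Also, $\|A\|\chi(A)\ge1$.

We use three standard facts.

- **(F1)** Along a solution of $\dot u\in-\mathcal A(u)$ with $\mathcal A$ maximal monotone, the least norm of an element of $\mathcal A(u(t))$ is nonincreasing and equals $\|\dot u(t)\|$ almost everywhere [14, Theorem 3.1].
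- **(F2)** For $h$ closed, proper, and convex, the Moreau envelope $E(y)=\min_\pi\{h(\pi)+\|\pi-y\|^2/(2\lambda)\}$ has a Lipschitz gradient. At the minimizer $\pi$, $\nabla E(y)=(y-\pi)/\lambda\in\partial h(\pi)$ [14, Chapter II].
- **(F3)** The distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities [15].

## III. Problem statement

Let $\mathcal P(b)=\{x\ge0:Ax=b\}$ and $\mathcal D(c)=\{z:A^\top z+c\ge0\}$. We consider the program $\min\{c^\top x:x\in\mathcal P(b)\}$ and its dual $\max\{-b^\top z:z\in\mathcal D(c)\}$. We assume that the primal-dual solution set $\mathcal X\times\mathcal Z$ is nonempty. It may be unbounded. For $u=(x,z)$, set

$$M=\begin{pmatrix}A^\top A&A^\top\\-A&0\end{pmatrix},\qquad f(u)=-Mu-\begin{pmatrix}c-A^\top b\\ b\end{pmatrix}.$$

Suppose that at time $t$ the update of $u_i$ uses the value that $u_j$ had at time $\theta_{ij}(t)\in[0,t]$, where $\theta_{ij}$ is measurable. The value computed in place of $f_i(u(t))$ is

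$$\hat f_i(t)=f_i(u(t))+w_i(t),\qquad w_i(t)=\sum_jM_{ij}\big(u_j(t)-u_j(\theta_{ij}(t))\big).\tag{1}$$

The dynamics is

$$\dot u_i=\begin{cases}\max\{0,\hat f_i\},&\text{if }i\le n\text{ and }x_i=0,\\ \hat f_i,&\text{otherwise.}\end{cases}\tag{2}$$

A trajectory is a locally absolutely continuous curve $u:[0,\infty)\to\mathbb R^n_{\ge0}\times\mathbb R^m$ satisfying (2) almost everywhere. For $w=0$, this is the nominal dynamics of [1]. Fact (F1) applies to it because $M+M^\top$ is positive semidefinite.

In the *link failure model* of [1, Section VI], agent $i$ holds $x_i$, and $z_\ell$ is held by the agent of least index in constraint $\ell$. If the link between the holders of $u_i$ and $u_j$ is down, $\theta_{ij}(t)$ is the time at which it failed. Otherwise, $\theta_{ij}(t)=t$.

**Definition III.1 (Schedules).** Let $\tau>0$. The functions $\theta_{ij}$ form a *$(\tau,0)$-schedule* if $\theta_{ij}(t)\ge t-\tau$ for all $t$. For $T>0$, they form a *$(\tau,T)$-schedule* if there are times $0=t_0\le t_1\le\cdots$ such that, for all $k$,

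1. $t_{2k+1}-t_{2k}\le\tau$, and $\theta_{ij}(t)\ge t_{2k}$ on the *outage* $[t_{2k},t_{2k+1})$;
2. $t_{2k+2}-t_{2k+1}\ge T$, and $\theta_{ij}(t)=t$ on $[t_{2k+1},t_{2k+2})$.

The case $T>0$ covers the recurrently connected graphs of [1]. The case $T=0$ allows some links to be down at every instant. Our objective is to find the pairs $(\tau,T)$ that guarantee convergence.

## IV. Convergence under link failures

Throughout this section, $a\ge1$ and $\chi$ satisfy $\|\,|A|\,\|\le a$ and $\chi(A)\le\chi$. We set

$$\lambda=8a\chi\ge8,\qquad K=2a^2\ge\|\,|M|\,\|.$$

We first treat $w$ as an arbitrary locally bounded disturbance. We then use (1) to close the loop.

### A. A dissipation inequality

Fix a trajectory and write $v=\dot u=f(u)+(\mu,0)+w$. By (2), almost everywhere,

$$\mu\ge0,\qquad x^\top\mu=0,\qquad v_x^\top\mu=0.\tag{3}$$

We average the trajectory on the time scale $\lambda$. For $g\in\{u,\mu,w\}$, let $\bar g$ solve $\lambda\dot{\bar g}=g-\bar g$, with $\bar u(0)=u(0)$, $\bar\mu(0)=0$, and $\bar w(0)=-f(u(0))$. Then $\bar x\ge0$ and $\bar\mu\ge0$. Define

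$$p=\frac{u-\bar u}{\lambda},\quad d=v-p,\quad q=\lambda\bar w,\quad G=\bar x^\top\bar\mu\ge0,\quad\Gamma=x^\top\bar\mu\ge0,$$

so that $\dot{\bar u}=p$ and $\lambda\dot p=d$. We have

$$p=f(\bar u)+(\bar\mu,0)+\bar w,\tag{4}$$

because both sides vanish at $t=0$ and solve $\lambda\dot g=v-g$.

Let $h(x,z)$ equal the duality gap $c^\top x+b^\top z$ on $\mathcal P(b)\times\mathcal D(c)$, and $+\infty$ elsewhere. Let $E$ be its Moreau envelope with parameter $\lambda$. By duality, $E\ge0$ and $E$ vanishes exactly on $\mathcal X\times\mathcal Z$. The next result shows that the averaged trajectory approximately descends the gradient of $E$.

**Lemma IV.1 (The averaged velocity is nearly a gradient).** *With $y=\bar u-\lambda p$, the vector $\Delta=\nabla E(y)+p$ satisfies*

$$\|\Delta\|\le\tfrac14\|p\|+\tfrac54\|\bar w\|+\tfrac12\sqrt G.$$

*Proof.* By (F2), $\lambda\Delta=\bar u-\pi$, where $\pi_x=\operatorname{proj}_{\mathcal P(b)}(y_x-\lambda c)$ and $\pi_z=\operatorname{proj}_{\mathcal D(c)}(y_z-\lambda b)$. Let $r=A\bar x-b=p_z-\bar w_z$. Equation (4) gives

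$$y_x-\lambda c=\bar x-\lambda\bar\mu+\lambda A^\top(\bar z+r)-\lambda\bar w_x,\qquad y_z-\lambda b=\bar z-\lambda A\bar x-\lambda\bar w_z.$$

We compare $\pi$ with projections onto polyhedra that contain $\bar x$ and $\bar z$. Put $b'=A\bar x$ and $c'=\bar\mu-A^\top\bar z$, and let

$$\pi_x'=\operatorname{proj}_{\mathcal P(b')}(\bar x-\lambda\bar\mu),\qquad\pi_z'=\operatorname{proj}_{\mathcal D(c')}(\bar z-\lambda A\bar x).$$

Since $\pi_x'\ge0$ and $A^\top(\bar z-\pi_z')\le\bar\mu$, the variational inequality for projections yields

$$\|\bar x-\pi_x'\|^2\le\lambda\bar\mu^\top(\bar x-\pi_x')\le\lambda G,\qquad\|\bar z-\pi_z'\|^2\le\lambda\bar x^\top A^\top(\bar z-\pi_z')\le\lambda G.$$

Projections are nonexpansive, and the one onto $\mathcal P(b)$ is unaffected by adding a vector in the range of $A^\top$. Moreover, $b'-b=r$ and $c'-c=p_x-\bar w_x+A^\top r$. Lemma A.1 therefore gives

$$\|\pi_x-\pi_x'\|\le\lambda\|\bar w_x\|+\chi\|r\|,\qquad\|\pi_z-\pi_z'\|\le\lambda\|\bar w_z\|+\chi\|p_x-\bar w_x+A^\top r\|.$$

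Hence $\lambda\|\Delta\|\le2a\chi\|p-\bar w\|+\lambda\|\bar w\|+\sqrt{2\lambda G}$, and the choice of $\lambda$ finishes the proof. ∎

Define $N=\|(p,q)\|$ and

$$Q=N^2+\|d\|^2+G+\Gamma/\lambda,\qquad R=2000\,(\lambda N\|w\|+\|w\|^2).$$

Note that $\|v\|^2\le2Q$.

**Proposition IV.2 (Dissipation inequality).** *Along any trajectory there is a locally absolutely continuous function $W$ such that, almost everywhere,*

$$\dot W\le-Q+R,\qquad\|p\|^2+8E(y)\le W\le L_0Q+8E(y),$$

*where $L_0$ depends only on $a$ and $\chi$.*

*Proof.* We build $W$ from four terms. With $\eta=\lambda Ap_x$, let

$$W_1=\tfrac{\lambda^2}2\|p\|^2+\lambda G,\qquad W_2=\lambda p_z^\top\eta+\tfrac12\|\eta\|^2+\lambda p_x^\top\bar\mu,$$

$$W_3=E(y),\qquad W_4=\tfrac\lambda2\|q\|^2.$$

Write $\tilde w=w-\bar w$. Subtracting (4) from the equation for $v$ gives

$$d_x=-\lambda A^\top p_z-A^\top\eta+\mu-\bar\mu+\tilde w_x,\qquad d_z=\eta+\tilde w_z.\tag{5}$$

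By (3), $\lambda p_x^\top(\mu-\bar\mu)=G-\Gamma-\bar x^\top\mu$. Also, $\lambda\dot G=\Gamma+\bar x^\top\mu-2G$. Thus

$$\dot W_1=\lambda p^\top d+\lambda\dot G=-\|\eta\|^2-G+\lambda p^\top w-p^\top q.\tag{6}$$

Next, $\dot\eta=Ad_x$ and $\lambda p_x^\top\bar\mu=\Gamma-G$. Using (5) and $v_x^\top\mu=0$,

$$\begin{aligned}\dot W_2&=d_z^\top\eta+d_x^\top(\lambda A^\top p_z+A^\top\eta+\bar\mu)+p_x^\top(\mu-\bar\mu)\\&=d_z^\top\eta-\|d_x\|^2+d_x^\top\tilde w_x+(G-\Gamma)/\lambda.\end{aligned}$$

From (5), $d_z^\top\eta+\frac12\|d_z\|^2\le\frac52\|\eta\|^2+\frac32\|\tilde w_z\|^2$. Hence

$$\dot W_2\le-\tfrac12\|d\|^2+\tfrac52\|\eta\|^2+(G-\Gamma)/\lambda+3\|w\|^2+3\|\bar w\|^2.\tag{7}$$

Since $\dot y=p-d$, Young's inequality gives

$$\dot W_3=(\Delta-p)^\top(p-d)\le-\tfrac12\|p\|^2+\tfrac74\|d\|^2+\tfrac43\|\Delta\|^2.$$

By Lemma IV.1 and a direct computation, respectively,

$$\dot W_3\le-\tfrac14\|p\|^2+2\|d\|^2+G+7\|\bar w\|^2,\qquad\dot W_4=\lambda q^\top w-\|q\|^2.\tag{8}$$

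Set $W=86W_1+34W_2+8W_3+1853W_4$. Combine (6)–(8), using $-86p^\top q\le\|p\|^2+1849\|q\|^2$ and $158\|\bar w\|^2\le3\|q\|^2$, to get

$$\dot W\le-Q+\lambda(86p+1853q)^\top w+102\|w\|^2\le-Q+R.$$

The lower bound on $W$ follows from $W_2\ge-\frac{\lambda^2}2\|p\|^2-G$. For the upper bound, each of $W_1$, $W_2$, $W_4$ is at most a multiple of $N^2+G+\Gamma$. ∎

**Corollary IV.3 (Small-gain criterion).** *Suppose there are $\varepsilon_0>0$ and $L_1$ such that, for all $\varepsilon\in[0,\varepsilon_0]$ and $t\ge0$,*

$$\int_0^te^{\varepsilon s}R\,ds\le L_1+\frac34\int_0^te^{\varepsilon s}Q\,ds.\tag{9}$$

*Then the trajectory converges exponentially to a point of $\mathcal X\times\mathcal Z$.*

*Proof.* Taking $\varepsilon=0$ shows that $W$, and hence $E(y)$, is bounded. Lemma IV.1 gives $\|\nabla E(y)\|\le2\sqrt Q$. By Lemma A.2, there is then $L_2>0$ with $W\le L_2Q$ along the trajectory. For $\varepsilon=\min\{\varepsilon_0,1/(8L_2)\}$, integrating the derivative of $e^{\varepsilon t}W$ gives

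$$e^{\varepsilon t}W(t)+\frac18\int_0^te^{\varepsilon s}Q\,ds\le W(0)+L_1.$$

By the Cauchy–Schwarz inequality, $\int_t^\infty\|v\|\,ds=O(e^{-\varepsilon t/2})$, so $u$ converges exponentially to some $u_\infty$. Since $W\to0$, both $p$ and $E(y)$ tend to zero. As $y=u-2\lambda p$, we conclude that $E(u_\infty)=0$. ∎

### B. A sufficient condition

**Theorem IV.4 (Convergence above the threshold).** *There is an absolute constant $\kappa_1$ with the following property. Let the program be solvable, with $\|\,|A|\,\|\le a$, $a\ge1$, and $\chi(A)\le\chi$. If $\tau>0$ and $T\ge0$ satisfy*

$$\tau+T\ge\kappa_1a^3\chi\,\tau^2e^{10a^2\tau},\tag{10}$$

*then, under any $(\tau,T)$-schedule, every trajectory of (2) converges exponentially to a point of $\mathcal X\times\mathcal Z$. The rate may depend on the program, the schedule, and the initial condition.*

*Proof.* Let $\Lambda=K\tau^2e^{5K\tau}$. Choose $\kappa_1$ so that (10) reads $\tau+T\ge2\cdot10^{10}\lambda\Lambda$. Then either (i) $\lambda K\tau\le10^{-4}$, or (ii) $T\ge10^{10}\lambda\Lambda$. We verify (9) in each case, with $\varepsilon_0$ such that $e^{\varepsilon_0(\tau+T)}\le2$.

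*Case (i).* By (1) and Minkowski's inequality, $\|w(t)\|\le K\int_{\max\{0,t-\tau\}}^t\|v\|\,ds$. The Cauchy–Schwarz inequality and Fubini's theorem give

$$\int_0^te^{\varepsilon s}\|w\|^2ds\le4K^2\tau^2\int_0^te^{\varepsilon s}Q\,ds.$$

Since $R\le\frac12Q+3\cdot10^6\lambda^2\|w\|^2$, (9) follows.

*Case (ii).* Here $R=0$ outside the outages. We charge each outage to the connected period before it. Consider an outage starting at $t_*=t_{2k}$, $k\ge1$. Let $v^*$ be the right-hand side of (2) at $u(t_*)$ with $w=0$, and put

$$\rho=\|v^*\|,\qquad I=\int_{t_*-T}^{t_*}Q\,ds.$$

On $[t_*-T,t_*]$, the speed is nonincreasing by (F1), and $\frac{d}{dt}N^2=\frac2\lambda(p^\top d-\|q\|^2)\le Q/\lambda$. Therefore

$$\rho^2\le2I/T,\qquad N(t_*)^2\le(1/T+1/\lambda)I.\tag{11}$$

During the outage, both $|w_i(t)|$ and $|\hat f_i(t)-f_i(u(t_*))|$ are bounded by the nondecreasing function $\delta_i(t)=\sum_j|M_{ij}|\int_{t_*}^t|v_j|\,ds$. We claim that

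$$|v_i(t)|\le|v_i^*|+2\delta_i(t).$$

If $v_i^*=f_i(u(t_*))$, this follows from $|v_i|\le|\hat f_i|$. Otherwise, $x_i(t_*)=0$ and $f_i(u(t_*))<0$. If $|f_i(u(t_*))|\ge\delta_i(t)$, then $\hat f_i\le0$ on $[t_*,t]$, so $x_i$ stays at zero and $v_i(t)=0$. If not, $|\hat f_i(t)|\le2\delta_i(t)$. This proves the claim.

It follows that $\|v(t)\|\le\rho+2K\int_{t_*}^t\|v\|\,ds$. Put $\gamma=\tau e^{2K\tau}$ and $\beta=K\tau\gamma$. By Gronwall's inequality, over the outage,

$$\int\|v\|\le\gamma\rho,\qquad\|w\|\le K\gamma\rho,\qquad\int\|w\|\le\beta\rho.$$

Since $\lambda\frac d{dt}(p,q)=(v,\lambda w)-(p,q)$, we also have $N\le N(t_*)+(\gamma/\lambda+\beta)\rho$ there. Each of $\beta$, $\beta^2$, and $K\gamma\beta$ is at most $\Lambda$, because $K\tau$ and $(K\tau)^2$ are at most $e^{K\tau}$. With $\omega=\lambda\Lambda/T\le10^{-10}$, (11) gives

$$\frac1{2000}\int R\le\lambda\beta\rho N(t_*)+3\lambda\Lambda\rho^2\le\big(\sqrt2(\omega+\sqrt\omega)+6\omega\big)I\le9\sqrt\omega\,I.$$

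The outage thus contributes at most $I/4$ to the integral of $R$. The weight $e^{\varepsilon s}$ varies by a factor of at most $2$ on $[t_*-T,t_*+\tau]$, and the connected periods are disjoint. Summing over $k\ge1$ and absorbing the first outage into $L_1$ gives (9). ∎

**Remark IV.5 (Networks that are never connected).** For $T=0$ and fixed $a$, (10) holds whenever $\tau$ is below a constant times $1/\chi$. The links need never be up simultaneously. By rescaling time, any bounded outages are tolerated if all agents multiply their vector field by a common small gain that depends only on $a$, $\chi$, and $\tau$. We have not tried to optimize the constants. •

## V. Failure of convergence below the threshold

Here we show that the form of (10) cannot be improved. All examples use the link failure model with a *periodic schedule*: a fixed set $\mathbb F$ of links is down for some time, then all links are up for time $T>0$, and the pattern repeats.

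### A. Programs with slack variables

Let $A=[\,I_m\ \ C\,]$ with $C\in\mathbb R^{m\times m}$, and write $x=(s,\xi)$. Agent $\ell\le m$ holds $s_\ell$ and $z_\ell$, and agent $m+j$ holds $\xi_j$. Define

$$M_C=\begin{pmatrix}C^\top C&C^\top\\-C&0\end{pmatrix},\qquad M_{\mathbb F}=\begin{pmatrix}H_{\mathbb F}&C_{\mathbb F}^\top\\-C_{\mathbb F}&0\end{pmatrix},\qquad\Phi(t)=\int_0^te^{-t'M_{\mathbb F}}dt'.$$

Here $C_{\mathbb F}$ is $C$ with entry $(\ell,j)$ set to zero when $\{\ell,m+j\}\in\mathbb F$. Likewise, $H_{\mathbb F}$ is $C^\top C$ with entry $(i,j)$ set to zero when $\{m+i,m+j\}\in\mathbb F$.

We call the dynamics *unsaturated* while $s=0$, $\xi>0$, and $\hat f_\ell<0$ for all $\ell\le m$. In this regime, $(\xi,z)$ obeys an affine equation. Its linear part is $-M_C$ in connected periods and $-M_{\mathbb F}$ in outages. If an outage starts where the nominal velocity of $(\xi,z)$ is $v^*$, the displacement after time $t$ is $\Phi(t)v^*$.

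**Lemma V.1 (From instability to persistent oscillation).** *Let $C$ be nonsingular, $c=(\mathbf 1,0)$, and $b=C\mathbf 1$. The unique primal-dual solution is $(s,\xi,z)=(0,\mathbf 1,0)$. Suppose that*

$$P_\tau=e^{-TM_C}\big(I-\Phi(\tau)M_C\big)$$

*has spectral radius larger than one. Then some periodic $(\tau,T)$-schedule has a trajectory that does not converge to the solution.*

*Proof.* The cost is nonnegative and vanishes only at $s=0$, $\xi=\mathbf 1$. Complementary slackness then forces $C^\top z=0$, so $z=0$. At this point $\hat f_\ell=-1$ for $\ell\le m$, so curves that stay close to it are unsaturated. For outages of length $\tau'$, one period multiplies the deviation of $(\xi,z)$ from the solution by $P_{\tau'}$.

The eigenvalues of $M_C$ solve $\zeta^2-\sigma^2\zeta+\sigma^2=0$, with $\sigma$ a singular value of $C$. They have positive real part, so $P_0$ has spectral radius below one. By continuity, some $P_{\tau'}$ with $\tau'\in(0,\tau)$ has an eigenvalue of modulus one. The real or imaginary part of an eigenvector generates a bounded deviation that does not tend to zero. A small multiple of it stays unsaturated, and so gives a trajectory of (2). ∎

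### B. An eight-agent family

For $\sigma\in[0,1/8]$, let

$$\nu=(1,-1,1,-1)^\top,\qquad C=\nu\nu^\top-\sigma I_4,\qquad A_\sigma=[\,I_4\ \ C\,],$$

$$\mathbb F=\big\{\{1,6\},\{2,7\},\{3,8\},\{4,5\},\{5,7\},\{6,8\}\big\}.$$

Then $\|\,|A_\sigma|\,\|\le\sqrt{17}<5$ and $C^\top C=(4-2\sigma)\nu\nu^\top+\sigma^2I$. The matrices $C$, $C_{\mathbb F}$, and $H_{\mathbb F}$ are circulant, with row sums $-\sigma$, $\alpha$, and $-g$, where

$$\alpha=1-\sigma,\qquad g=4-2\sigma-\sigma^2\in[3,4].$$

The plane spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$ is therefore invariant under $M_C$ and $M_{\mathbb F}$. On it,

$$M_C=\begin{pmatrix}\sigma^2&-\sigma\\\sigma&0\end{pmatrix},\qquad M_{\mathbb F}=\begin{pmatrix}-g&\alpha\\-\alpha&0\end{pmatrix},\qquad\Phi=\begin{pmatrix}\psi&-\alpha\Psi\\\alpha\Psi&\psi-g\Psi\end{pmatrix}.\tag{12}$$

Here $\psi$ solves $\ddot\psi-g\dot\psi+\alpha^2\psi=0$ with $\psi(0)=0$ and $\dot\psi(0)=1$, and $\Psi(t)=\int_0^t\psi$.

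For $\sigma>0$, the nominal motion in this plane has frequency about $\sigma$ and damping rate only $\sigma^2/2$. The next result shows that outages amplify it at first order in $\sigma$.

**Proposition V.2 (Outages sustain a slow oscillation).** *Let $0<\sigma\le1/8$, $0<T\le\sigma^{-2}$, and $\tau+T\le\tau^2e^\tau/(4\sigma)$. Then $P_\tau$ has spectral radius larger than one.*

*Proof.* We show that the restriction of $P_\tau$ to the invariant plane has determinant larger than one. Since $g>2\alpha$, the restriction of $M_{\mathbb F}$ has real eigenvalues. Hence $\det\Phi\ge0$ and $\psi(t)\ge te^{gt/2}\ge te^{3t/2}$. Jensen's inequality for the density $2t/\tau^2$ on $[0,\tau]$ gives $\Psi(\tau)\ge\tau^2e^\tau/2$. Also, $\dot\psi=1+g\psi-\alpha^2\Psi\le1+4\psi$, so $\psi(\tau)\le\tau+4\Psi(\tau)$.

By (12) and $2\alpha-4\sigma\ge1$,

$$\begin{aligned}\det(I-\Phi(\tau)M_C)&=1+2\alpha\sigma\Psi-\sigma^2\psi+\sigma^2\det\Phi\\&\ge1+\sigma\Psi-\sigma^2\tau\ >\ 1+2\sigma^2T\ \ge\ e^{\sigma^2T}.\end{aligned}$$

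The last step uses $\sigma^2T\le1$. Since $\det e^{-TM_C}=e^{-\sigma^2T}$ on the plane, the result follows. ∎

Long outages cause a different failure. Far from the solution, the nominal dynamics may return at constant speed, while an outage pushes the state out exponentially.

**Proposition V.3 (Exponentially long reconnection is necessary).** *Consider the program with matrix $A_0$, $c=(0,\mathbf 1)$, and $b=4\cdot\mathbf 1$, whose unique primal-dual solution is $(s,\xi,z)=(b,0,0)$. There are $\tau_0$ and an initial condition with the following property. For all $\tau\ge\tau_0$ and $0<T\le e^{3\tau}$, the trajectory under the periodic schedule with outages of length $\tau$ tends to infinity.*

*Proof.* While the dynamics is unsaturated, the plane of (12) is invariant and the nominal velocity on it is the constant $(-1,-4)$. The displacement at time $t$ into an outage is

$$D(t)=\Phi(t)(-1,-4)^\top=\big(4\Psi(t)-\psi(t),\ 15\Psi(t)-4\psi(t)\big)^\top.$$

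With $\kappa=2+\sqrt3$, we have $\psi(t)=(e^{\kappa t}-e^{t/\kappa})/(2\sqrt3)$. Since $3<\kappa<15/4$, each component of $D$ and $\dot D$ is asymptotic to a positive multiple of $e^{\kappa t}$. All four are thus bounded below on $[0,\infty)$ by some $-L\le0$. Moreover, both components of $D(\tau)$ exceed $5e^{3\tau}$ for all $\tau$ beyond some $\tau_0$.

Start from $s=0$ and $\xi=z=(2L+5)\mathbf 1$. A connected period lowers each coordinate by at most $4e^{3\tau}$, so each full period raises it by at least $e^{3\tau}$.

It remains to check that the curve is unsaturated. Each coordinate is at least $L+5$ during outages and at least $2L+5$ during connected periods. Hence $\xi>0$ and $z_\ell+\dot z_\ell>0$. Agent $\ell$ uses the same stored values to update $s_\ell$ and $z_\ell$, so $\hat f_\ell=-z_\ell-\dot z_\ell<0$. ∎

Together, the two mechanisms cover the whole range of parameters.

**Theorem V.4 (Nonconvergence below the threshold).** *There are absolute constants $\kappa_2,\chi_0>0$ with the following property. Let $\chi\ge\chi_0$, $\tau>0$, and $T\ge0$ satisfy*

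$$\tau+T\le\kappa_2\,\chi\,\tau^2e^\tau.$$

*Then there is an eight-agent program with $\|\,|A|\,\|\le5$, $\chi(A)\le\chi$, and a unique primal-dual solution, for which some trajectory under a periodic $(\tau,T)$-schedule does not converge to the solution.*

*Proof.* Replacing $T$ by $\max\{T,\tau\}$ at most doubles $\tau+T$, so we may assume $T>0$. By Lemma A.3, there is an absolute constant $L$ with $\chi(A_0)\le L$ and $\chi(A_\sigma)\le L/\sigma$. Set $\chi_0=8L$ and $\sigma=L/\chi$. The hypothesis becomes $\tau+T\le\kappa'\tau^2e^\tau/\sigma$ with $\kappa'=\kappa_2L$. Choose $\kappa_2$ so that $\kappa'\le1/5$ and $\kappa'\tau_0^2e^{\tau_0}\le1$.

If $T\le\sigma^{-2}$, apply Proposition V.2 and Lemma V.1. Otherwise, $1<\sqrt T<\sigma T\le\kappa'\tau^2e^\tau$. This gives $\tau>\tau_0$ and $T\le\tau^4e^{2\tau}/25\le e^{3\tau}$, so Proposition V.3 applies. ∎

## VI. Outage margins of large networks

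In Section V, ill-conditioning comes from a small real parameter. Here we show that network size has the same effect. The *outage margin* of a class of matrices is the supremum of those $\tau$ for which all trajectories converge to $\mathcal X\times\mathcal Z$, for every solvable program with a matrix in the class and every $(\tau,0)$-schedule.

**Lemma VI.1 (Destabilizing the slowest mode).** *There are absolute constants $L,\sigma_0>0$ with the following property. Let $\|\,|C|\,\|\le3$, let the least singular value of $C$ be $\sigma\in(0,\sigma_0]$, and let all others be at least $2\sigma$. Take unit vectors with $C\xi^\circ=\sigma z^\circ$ and $C^\top z^\circ=\sigma\xi^\circ$. If*

$$\Sigma:=\sum_{\{\ell,m+j\}\in\mathbb F}z^\circ_\ell C_{\ell j}\xi^\circ_j\ge\frac14,$$

*then $P_\tau$ has spectral radius larger than one for $\tau=T=L\sigma$.*

*Proof.* We perturb an isolated eigenvalue of $\sigma M_C^{-1}$. The norms of $M_C$ and $M_{\mathbb F}$ are at most $12$, so all implied constants are absolute. For small $\tau=T$, we have $P_\tau=I-2\tau SM_C$, where

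$$S=\frac1{2\tau}\Big(\int_0^\tau e^{-tM_C}dt+e^{-\tau M_C}\Phi(\tau)\Big)=I-\frac\tau4(3M_C+M_{\mathbb F})+O(\tau^2).$$

It suffices to find an eigenvalue of $\sigma(SM_C)^{-1}$ with negative real part. Direct inversion gives

$$\sigma M_C^{-1}=J+\sigma\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad J=\sigma\begin{pmatrix}0&-C^{-1}\\C^{-\top}&0\end{pmatrix}.$$

Hence $\sigma(SM_C)^{-1}=J+\Delta$, with $\Delta=\frac\tau4J(3M_C+M_{\mathbb F})+O(\sigma+\tau^2)$.

The skew-symmetric matrix $J$ has the simple eigenvalue $\mathrm i$, with unit eigenvector $\phi=(\xi^\circ,-\mathrm iz^\circ)/\sqrt2$. Its other eigenvalues are at distance at least $1/2$ from $\mathrm i$. By the Bauer–Fike theorem and continuity, for small $\|\Delta\|$ the matrix $J+\Delta$ has an eigenvalue $\zeta$ with $|\zeta-\mathrm i|\le\|\Delta\|$. Projecting its eigenvector equation onto $\phi^\perp$ shows that the eigenvector can be written $\phi+\phi'$, with $\phi'\perp\phi$ and $\|\phi'\|=O(\|\Delta\|)$. Projecting onto $\phi$ then gives $\zeta=\mathrm i+\phi^*\Delta\phi+O(\|\Delta\|^2)$.

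Finally, $\phi^*J=\mathrm i\phi^*$, $\operatorname{Im}\phi^*M_C\phi=-\sigma$, and $\operatorname{Im}\phi^*M_{\mathbb F}\phi=\Sigma-\sigma$. Therefore

$$\operatorname{Re}\zeta=\frac\tau4(4\sigma-\Sigma)+O(\sigma+\tau^2)\le-\frac\tau{16}+O(\sigma+\tau^2).$$

This is negative for $\tau=L\sigma$ if we first take $L$ large and then $\sigma_0$ small. ∎

**Theorem VI.2 (Dependence on the number of constraints).** *Among matrices with $m$ rows and $\|\,|A|\,\|\le5$, as $m\to\infty$:*

1. *The totally unimodular matrices have outage margin $\Theta(1/m)$. Outages of length $O(1/m)$ can prevent convergence on a shortest path problem.*
2. *The integer matrices have outage margin between $\Omega(5^{-m})$ and $O(2^{-m})$. The upper bound needs only entries in $\{0,\pm1,2\}$ and one failing link.*

*Proof.* The lower bounds follow from Theorem IV.4 once we bound $\chi(A)$. Let $A_B$ have independent columns. If $A$ is totally unimodular, $A_B$ contains a nonsingular square submatrix of order $|B|\le m$ whose inverse has entries in $\{0,\pm1\}$. Thus $\chi(A)\le m$. If $A$ is integer, then $\det(A_B^\top A_B)\ge1$ and $\|A_B\|\le5$, so $\chi(A)\le5^{m-1}$.

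For the upper bounds, we apply Lemmas VI.1 and V.1 to two choices of $C$.

(1) Let $(C\xi)_\ell=\xi_\ell-\xi_{\ell-1}$, with $\xi_0=0$. Then $[\,I\ \ C\,]$ is the incidence matrix of a digraph with the row of the root removed, so it is totally unimodular. The program of Lemma V.1 asks for a shortest path from node $1$ to the root.

With $\vartheta=\pi/(4m+2)$, the singular values of $C$ are $2\sin((2k-1)\vartheta)$ for $k=1,\dots,m$. Thus $\sigma=2\sin\vartheta\le2/m$, and the next one is $(3-4\sin^2\vartheta)\sigma\ge2\sigma$. The singular vectors are

$$\xi_j^\circ=\frac{2\sin(2j\vartheta)}{\sqrt{2m+1}},\qquad z_\ell^\circ=\frac{2\cos((2\ell-1)\vartheta)}{\sqrt{2m+1}}.$$

For $\mathbb F=\{\{\ell,m+\ell\}:\ell\le m\}$, the sum $\Sigma$ tends to $\int_0^1\sin(\pi t)\,dt=2/\pi>1/4$.

(2) For $m\ge4$, let

$$(C\xi)_1=\xi_1+\xi_2,\qquad(C\xi)_\ell=2\xi_{\ell+1}-\xi_\ell\ \ (1<\ell<m),\qquad(C\xi)_m=\xi_1+\xi_2+\xi_m.$$

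All absolute row and column sums are at most $3$. Define

$$\hat\xi=(-1,1,\tfrac12,\dots,2^{2-m}),\qquad\hat z=(-1,-2^{2-m},\dots,-\tfrac12,1).$$

Then $\|C\hat\xi\|=\|C^\top\hat z\|=2^{2-m}$. The first $m-1$ rows vanish only on multiples of $\hat\xi$, so $C$ is nonsingular and $0<\sigma\le2^{2-m}$. On the hyperplane $\xi_2=0$, these same rows give $\|C\xi\|\ge\|\xi\|$. Hence all other singular values are at least one.

It follows that $\hat\xi$ and $\hat z$ lie within $2^{2-m}$ of the lines spanned by $\xi^\circ$ and $z^\circ$. Their squared norms tend to $7/3$. Therefore $z_1^\circ\xi_1^\circ$ and $z_1^\circ\xi_2^\circ$ have opposite signs for large $m$, and their absolute values tend to $3/7$. One of the links $\{1,m+1\}$ and $\{1,m+2\}$ alone gives $\Sigma\ge1/4$. ∎

**Remark VI.3 (Jointly connected graphs).** The failure observed numerically in [1, Remark VI.3] can now be proved to occur. Add to the shortest path example one more agent, whose column duplicates that of $s_1$ and whose cost is $2$. Near the solution its variable stays at zero, so the others are unaffected by stale copies of it. Take its links down exactly when $\mathbb F$ is up. Some required link is then missing at every instant, each link appears in every window of length $O(1/m)$, and the oscillation persists. By Theorem IV.4, running the same pattern faster by a large constant factor restores convergence. •

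## VII. Conclusions

We have located the worst-case link-failure threshold of the dynamics of [1] at $\tau+T\asymp\chi\tau^2e^{\Theta(\tau)}$, for $\|\,|A|\,\|\le5$ and large $\chi$. The reconnection time can be chosen independently of the cost, the right-hand side, and the initial condition. No reconnection is needed when $\tau$ is below a constant times $1/\chi$. Beyond that scale, neither the linear dependence on $\chi$ nor the exponential dependence on $\tau$ can be removed. We have not determined the best constant in the exponent, the exact margin of an individual matrix, or the threshold for random failures.

## References

[1] D. Richert and J. Cortés, "Robust distributed linear programming," arXiv:1409.7140, 2014.

[2] P. Latafat and P. Patrinos, "Primal-dual algorithms for multi-agent structured optimization over message-passing architectures with bounded communication delays," arXiv:1809.07199.

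[3] M. Bianchi, W. Ananduta, and S. Grammatico, "The distributed dual ascent algorithm is robust to asynchrony," arXiv:2105.01372.

[4] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[5] Y. Xu, "Asynchronous parallel primal-dual block coordinate update methods for affinely constrained convex programs," arXiv:1705.06391.

[6] D. Richert and J. Cortés, "Distributed linear programming with event-triggered communication," arXiv:1405.0535.

[7] M. Li, S. Yamashita, T. Hatanaka, and G. Chesi, "Smooth dynamics for distributed constrained optimization with heterogeneous delays," arXiv:2002.12584.

[8] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, 1991.

[9] K. Hendrickson and M. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338.

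[10] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[12] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[13] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, vol. 74, 1996.

[14] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[16] N. D. Yen, "Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint," *Math. Oper. Res.*, vol. 20, 1995.

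## Appendix

Projections onto moving polyhedra are known to be Lipschitz [16]. The proof of Lemma IV.1 needs the following explicit constant.

**Lemma A.1 (Sensitivity of projections).** *For every $y$, whenever the polyhedra are nonempty,*

$$\|\operatorname{proj}_{\mathcal P(b)}y-\operatorname{proj}_{\mathcal P(b')}y\|\le\chi(A)\|b-b'\|,\qquad\|\operatorname{proj}_{\mathcal D(c)}y-\operatorname{proj}_{\mathcal D(c')}y\|\le\chi(A)\|c-c'\|.$$

*Proof.* Let $b_t=(1-t)b+tb'$ for $t\in[0,1]$. A point $\pi\in\mathcal P(b_t)$ is the projection of $y$ if and only if there are $\zeta$ and $B$ such that $\pi$ vanishes outside $B$ and $\pi-y-A^\top\zeta\ge0$, with equality on $B$. For fixed $B$, these conditions are linear in $(t,\pi,\zeta)$. They are therefore solvable for $t$ in a closed, possibly empty, interval. On that interval,

$$\pi_B=y_B+A_B^+(b_t-A_By_B),$$

which is Lipschitz in $t$ with constant $\chi(A)\|b-b'\|$. Finitely many such intervals cover $[0,1]$, which proves the first bound.

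For the second, the conditions are $\pi=y+A_B\zeta$, $\zeta\ge0$, and $A^\top\pi+c_t\ge0$ with equality on $B$. They give $\pi=y-(A_B^\top)^+(A_B^\top y+(c_t)_B)$, and the same argument applies. ∎

**Lemma A.2 (Gradient dominance on sublevel sets).** *For the envelope $E$ of Section IV and each $E_0$, there is $L$ such that $E(y)\le E_0$ implies $E(y)\le L\|\nabla E(y)\|^2$.*

*Proof.* Let $\pi$ be the minimizer in (F2). By (F3), $\operatorname{dist}(\pi,\mathcal X\times\mathcal Z)\le L'h(\pi)$ for some $L'>0$ independent of $y$. Since $\nabla E(y)\in\partial h(\pi)$, we get $h(\pi)\le L'\|\nabla E(y)\|h(\pi)$. If $h(\pi)=0$, then $E(y)=\frac\lambda2\|\nabla E(y)\|^2$. Otherwise $L'\|\nabla E(y)\|\ge1$, and so $E(y)\le E_0L'^2\|\nabla E(y)\|^2$. ∎

**Lemma A.3 (Conditioning of the eight-agent family).** *For $\sigma\in(0,1/8]$, $\chi(A_\sigma)=O(1/\sigma)$.*

*Proof.* Every independent set of columns extends to a basis, and this does not increase its least singular value. After eliminating the basic slack variables, it suffices to show that each nonsingular square submatrix $C_{IJ}$ has an inverse of norm $O(1/\sigma)$.

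If $I=J$, the submatrix is symmetric with eigenvalues in $\{-\sigma,|I|-\sigma\}$. Otherwise, $J\setminus I$ has exactly one element, because the columns it indexes are proportional on the rows $I$. For $\xi$ supported on $J$, we have $(C\xi)_\ell=\nu_\ell\nu^\top\xi-\sigma\xi_\ell$. The row in $I\setminus J$ determines $\nu^\top\xi$. Each row $\ell\in I\cap J$ then determines $\xi_\ell$ after one division by $\sigma$. The remaining coordinate is recovered from $\nu^\top\xi$. ∎
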